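# AN ELEMENTARY PROOF OF THE BEN-TAL–CHARNES DUALITY THEOREM FOR RELATIVE ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the duality theorem of Ben-Tal and Charnes for minimizing relative entropy under finitely many moment constraints. The measure space is arbitrary. The constraint functions may be bounded, as in the original framework, or more generally may have all exponential moments under the reference density. The primal problem is feasible exactly when the dual is bounded, and its minimum is then attained and equals the dual supremum. That supremum is attained exactly when some feasible density is positive almost everywhere. Beyond calculus in $R^m$, the proof needs only dominated convergence, Fatou's lemma and the completeness of $L^2$.

&nbsp;

Kullback's "Information Theory and Statistics" [1] bases a large part of statistical inference on the minimization of relative entropy with prescribed moments. For finite discrete distributions, Charnes and Cooper [2] paired this problem with an unconstrained concave program. Ben-Tal and Charnes [3, Theorems 2–5] carried the pairing over to general measures. Their central result, Theorem 4, says that feasibility alone gives a primal minimum with no duality gap, and that strict feasibility gives a dual maximum as well. They derived it from Fenchel–Rockafellar duality and Rockafellar's theorems on conjugates of integral functionals.

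Borwein and Lewis [4, 5] later developed the convex analysis of such programs in spaces of summable functions. The shortest complete argument of this kind known to us studies the optimal value as a function of the moment vector. Weak compactness in $L^1$ gives a minimizer and makes the value function lower semicontinuous, and the biconjugate theorem then closes the gap. One must also show that feasibility places the moment vector in the domain of that function, and that strict feasibility places it in the relative interior, where a subgradient exists.

A second approach goes back to Csiszár [6], who showed that primal minimizing sequences converge in variation and then determined the form of the minimizer on its support. Csiszár and Matúš [7] treat boundary moment vectors, for very general integrands, through the faces of the moment cone. Two recent papers give concise arguments for the interior case. Halaseh, Magron and Skomra [8] construct a feasible exponential density under a relative interior assumption. Dymetman [9] deduces the optimality of such a density from a single identity, and proves its existence for countable spaces and interior moment vectors.

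Our purpose is to prove the whole theorem, boundary cases included, by working with the dual objective alone. We maximize it over balls of increasing radius. One inequality shows that the corresponding exponential densities converge. The same inequality, passed to the limit, shows that the limit is feasible, that it is optimal, and that there is no gap. A second estimate settles both boundedness and attainment in the dual. No separation, minimax or biconjugate theorem is used, nor any weak topology, relative interior or face.

Several ingredients are borrowed. Lemma 1 is classical, and identities of this type underlie [6] and [9]. The closest earlier work is that of Csiszár and Matúš on reverse information projections and generalized maximum likelihood estimates [10, 11]. Our (7) is a case of the Pythagorean inequality for reverse projections, and the limit in (8) is their generalized dual solution [7, Theorem 9.5]. Maximizing a coercive dual objective is familiar from exponential families [12], and the passage from a feasible density to one of finite entropy is treated in [4]. Our contribution is the short derivation of the duality theorem from these ideas. None of the cited results is assumed.

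The sections are:

1. The problem and its dual.
2. An identity for the duality gap.
3. Two lemmas on the dual objective.
4. The duality theorems.
5. Probability densities.
6. A generalization and a counterexample.

## 1. THE PROBLEM AND ITS DUAL

Let $T$ be a measure space with measure $dt$. Unmarked integrals are over $T$ with respect to $dt$. We are given a positive summable function $c$, a measurable map $F=(F_1,\dots,F_m):T\to R^m$ and a vector $\theta\in R^m$. In Sections 1–5 we assume

$$\int c\,e^{r|F|}<\infty\qquad\text{for every } r>0. \tag{1}$$

In particular, $F$ may be any bounded measurable map.

A *density* is a summable function $u\ge 0$ for which $u|F|$ is summable. For a density put

$$Au=\int uF,\qquad J(u)=\int u\log\frac uc ,$$

where $0\log 0=0$. Since $u\log(u/c)\ge -c/e$, the value $J(u)$ is well defined in $(-\infty,+\infty]$. The primal problem is

$$\inf\{J(u):\ u\text{ a density},\ Au=\theta\}. \tag{A}$$

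A density with $Au=\theta$ is *feasible*, and it is *strictly feasible* if also $u>0$ almost everywhere (a.e.). Neither term requires $J(u)$ to be finite. Problem (A) is called (strictly) feasible when such a density exists.

For $x\in R^m$ put

$$u_x=c\,e^{x\cdot F-1},\qquad D(x)=x\cdot\theta-\int u_x .$$

The dual problem is

$$d=\sup\{D(x):\ x\in R^m\}. \tag{B}$$

For $|x|\le r$, both $u_x$ and $u_x|F|$ are at most $c\,e^{(r+1)|F|}$. Thus $u_x$ is a density, and by dominated convergence $D$ is differentiable with

$$\nabla D(x)=\theta-Au_x. \tag{2}$$

**Remark.** This setting contains that of [3]. There the $F_i$ are treated as elements of $C(T)$ with the maximum norm, so they are bounded and (1) holds. Section 6 shows that continuity alone would not suffice. The irreducibility assumption of [3] will not be needed.

In [3], moreover, $dt$ is a regular Borel measure and the unknown $d\mu=u\,dt$ is required to be regular. This is automatic. For a Borel set $E$, the sets $E\cap\{u>1/k\}$ have finite $dt$-measure and exhaust $E$ in $\mu$-measure. Their inner approximations for $dt$ therefore serve for $\mu$, and outer regularity follows by taking complements.

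## 2. AN IDENTITY FOR THE DUALITY GAP

For numbers $a\ge0$, $b>0$ and measurable functions $u\ge 0$, $w>0$ define

$$\varphi(a,b)=a\log\frac ab-a+b,\qquad I(u,w)=\int\varphi(u,w).$$

The function $\varphi$ is continuous, and substitution gives

$$\varphi(u,u_y)=u\log\frac uc-u\,(y\cdot F)+u_y. \tag{3}$$

**Lemma 1.** *The function $\varphi$ is non-negative, and*

$$I(u,w)\ \ge\ \int(\sqrt u-\sqrt w)^2. \tag{4}$$

*For every density $u$, feasible or not, and every $y\in R^m$,*

$$D(y)+I(u,u_y)=J(u)+y\cdot(\theta-Au), \tag{5}$$

*where both sides may equal $+\infty$.*

**Proof.** For $a>0$, the inequality $\log r\le r-1$ with $r=\sqrt{b/a}$ gives $a\log(a/b)\ge 2a-2\sqrt{ab}$. Hence $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$, which is also true for $a=0$. To obtain (5), integrate (3) and add $D(y)$. □

For feasible $u$, identity (5) reads

$$J(u)=D(y)+I(u,u_y)\ \ge\ D(y), \tag{6}$$

and by (4) equality holds exactly when $u=u_y$ a.e.

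## 3. TWO LEMMAS ON THE DUAL OBJECTIVE

The first lemma constructs a primal solution from the dual problem. It does not assume that (A) is feasible.

**Lemma 2.** *If $d<\infty$, there is a feasible density $\bar u$ with $J(\bar u)\le d$.*

**Proof.** Let $x_n$ maximize $D$ on the ball $|x|\le n$, and write $w_n=u_{x_n}$. If $|y|\le n$, the segment from $x_n$ to $y$ stays in the ball, so $(y-x_n)\cdot\nabla D(x_n)\le0$. By (2) and two uses of (5),

$$\begin{aligned}D(y)+I(w_n,u_y)&=J(w_n)+y\cdot\nabla D(x_n)\\ &\le J(w_n)+x_n\cdot\nabla D(x_n)=D(x_n)\qquad(|y|\le n).\end{aligned} \tag{7}$$

Take $y=x_k$ with $k\le n$. Then (4) gives

$$\int(\sqrt{w_n}-\sqrt{w_k})^2\le D(x_n)-D(x_k).$$

The numbers $D(x_n)$ increase to $d<\infty$, so $(\sqrt{w_n})$ is a Cauchy sequence in $L^2$. Hence a subsequence of $(w_n)$ converges a.e. to a summable function $\bar u\ge0$.

Now keep $y$ fixed in (7). Since $\varphi$ is continuous and non-negative, Fatou's lemma gives

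$$D(y)+I(\bar u,u_y)\le d\qquad\text{for every }y\in R^m. \tag{8}$$

In particular each $\varphi(\bar u,u_y)$ is summable. By (3),

$$\bar u\,(y\cdot F)=\varphi(\bar u,u_0)-\varphi(\bar u,u_y)+u_y-u_0$$

is summable for every $y$, so $\bar u$ is a density. Thus (5) turns (8) into

$$J(\bar u)+y\cdot(\theta-A\bar u)\le d\qquad\text{for every }y\in R^m .$$

Taking $y=0$ shows that $J(\bar u)$ is finite and at most $d$. An affine function bounded above on $R^m$ is constant, so $A\bar u=\theta$. □

The second lemma goes from the primal to the dual. It applies even to a feasible density of infinite entropy, for which (6) gives no bound.

**Lemma 3.** *If there is a feasible density $v$, then $d<\infty$. If moreover $v>0$ a.e., then $D$ attains its supremum.*

**Proof.** The seminorm $p(x)=\int v\,|x\cdot F|$ vanishes on a subspace of $R^m$. Let $L$ be the orthogonal complement of this subspace, and let $x'$ denote the projection of $x$ on $L$. Then $v\,(x\cdot F)=v\,(x'\cdot F)$ a.e. Since $p$ is a norm on $L$, there is $\delta>0$ such that

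$$p(x)=p(x')\ge\delta|x'|\qquad\text{for all }x.$$

By dominated convergence we can fix $k>0$ so large that the set $E=\{v>ku_0\}$ satisfies $\int_E v|F|\le\delta/4$.

Given $x$, write $s=x\cdot F$ and $s^+=\max(s,0)$. Feasibility of $v$ gives

$$D(x)=\int(vs-u_0e^s)=\int(2vs^+-u_0e^s)-p(x). \tag{9}$$

On $E$ the last integrand is at most $2v|F|\,|x'|$ a.e. Off $E$, since $e^s\ge(s^+)^2$, it is at most $u_0\,(2ks^+-(s^+)^2)\le k^2u_0$. Therefore

$$D(x)\le k^2\int u_0-\frac\delta2\,|x'|, \tag{10}$$

and $d<\infty$.

If $v>0$ a.e., then $x\cdot F=x'\cdot F$ a.e., so $D(x)=D(x')$ by (9). On $L$ the continuous function $D$ tends to $-\infty$ at infinity, by (10). It thus has a maximum on $L$, which is also its maximum on $R^m$. □

## 4. THE DUALITY THEOREMS

Theorems 1 and 2 below together contain Theorems 2, 3 and 4 of [3]. Theorem 3 contains Theorem 5 of [3].

**Theorem 1.** *Assume (1). Problem (A) is feasible if and only if (B) is bounded above. In that case (A) has an optimal solution and*

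$$\min(\mathrm A)=\sup(\mathrm B).$$

**Proof.** Lemmas 2 and 3 give the equivalence. By (6), every feasible $u$ has $J(u)\ge d$, and Lemma 2 supplies a feasible $\bar u$ with $J(\bar u)\le d$. □

**Theorem 2.** *Assume (1). The supremum in (B) is attained if and only if (A) is strictly feasible. In that case*

$$\min(\mathrm A)=\max(\mathrm B).$$

**Proof.** If $\bar x$ maximizes $D$, then (2) shows that the positive density $u_{\bar x}$ is feasible. The converse is in Lemma 3, and the values agree by Theorem 1. □

**Theorem 3.** *Assume (1). A density $\bar u$ and a vector $\bar x$ are optimal for (A) and (B), respectively, if and only if $\bar u$ is feasible and*

$$\bar u=c\,e^{\bar x\cdot F-1}\quad\text{a.e.} \tag{11}$$

**Proof.** By Theorem 1, the pair is optimal exactly when $\bar u$ is feasible and $J(\bar u)=D(\bar x)$. This is the case of equality in (6). □

**Remark.** The 1977 report [3] deduces feasibility from boundedness of (B) by separating $\theta$ from the cone $\{Au: u\text{ a density}\}$, which it takes to be closed. That cone need not be closed. For Lebesgue measure on $[0,1]$ and $F(t)=(1,t)$, it contains every $(1,1/(2n))$ but not $(1,0)$. Lemma 2 shows that the implication is nevertheless correct.

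## 5. PROBABILITY DENSITIES

Suppose that $dt$ is not the zero measure, and add the constraint $\int u=1$ to (A). This appends the constant function $1$ to $F$, which preserves (1). With $Z(x)=\int c\,e^{x\cdot F}$, the dual objective becomes

$$x_0+x\cdot\theta-e^{x_0-1}Z(x).$$

For fixed $x$ its unique maximizer is $x_0=1-\log Z(x)$. Eliminating $x_0$ leaves

$$\sup\{x\cdot\theta-\log Z(x):\ x\in R^m\}. \tag{B$'$}$$

The elimination changes neither the supremum nor whether it is attained. Hence Theorems 1–3 hold for probability densities, with (B′) in place of (B) and with (11) replaced by $\bar u=c\,e^{\bar x\cdot F}/Z(\bar x)$ a.e.

## 6. A GENERALIZATION AND A COUNTEREXAMPLE

The proof of Lemma 2 used the balls only as an increasing sequence of compact convex sets exhausting the dual variables. It therefore extends to countably many constraints.

**Proposition.** *Let $F_i$ and $\theta_i$ be given for $i=1,2,\dots$, and suppose that each finite family of the $F_i$ satisfies (1). Let $d$ be the supremum of $D$ over finitely supported sequences. If $d<\infty$, then $J$ has a minimum, equal to $d$, over the summable $u\ge0$ for which each $uF_i$ is summable with integral $\theta_i$.*

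**Proof.** Let $x_n$ maximize $D$ on the ball of radius $n$ in the first $n$ coordinates. Every finitely supported $y$ lies in these balls for all large $n$, and each use of (2) or (5) involves only finitely many $F_i$. The proof of Lemma 2 thus yields a feasible $\bar u$ with $J(\bar u)\le d$. By (6), every feasible $u$ has $J(u)\ge d$. □

Finally, (1) cannot be replaced by continuity of $F$, even when (A) is strictly feasible. Take Lebesgue measure on $T=[1,\infty)$, with $m=1$ and

$$F(t)=t,\qquad c(t)=e^{1-t}t^{-3},\qquad\theta=2 .$$

Then $u_x=e^{(x-1)t}t^{-3}$ and $Au_1=1$, so $2u_1$ is strictly feasible. For $x>1$ we have $D(x)=-\infty$. On $(-\infty,1]$ the function $D$ is continuous, and $D'(x)=2-Au_x\ge1$ for $x<1$. Hence $d=D(1)$.

Identity (6) remains valid at $y=1$. Since $u_1$ is not feasible, every feasible $u$ satisfies

$$J(u)=d+I(u,u_1)>d .$$

The conclusion $\min(\mathrm A)=\sup(\mathrm B)$ therefore fails.
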